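# Beyond k-Means: Random Projections for Sparse Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection to a dimension logarithmic in $k$ and polynomial in $1/\varepsilon$ preserves the cost of $k$-means on every dataset. Sparse dictionary learning extends $k$-means by letting each point combine $s$ of $k$ learned atoms, and compressed sensing suggests that a similar dimension should suffice. However, the known worst-case guarantees need dimension at least $k$, which gives no compression for overcomplete dictionaries. We resolve this question for Gaussian projections, bounded codes and additive error $\varepsilon$. Dimension $\exp(\tilde O(\varepsilon^{-1/2}))\log k$ preserves the cost of all codes simultaneously, without incoherence or a generative model, and the dependence on $k$ is optimal. For $s\le2$, dimension $O(\varepsilon^{-4}\log k)$ suffices. For every fixed $s\ge3$, even the optimal cost can require dimension $\exp(\varepsilon^{-\Omega(1)})$. Thus, at fixed sparsity, a target dimension polynomial in $\log k$ and $1/\varepsilon$ exists if and only if $s\le2$.

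## 1 Introduction

Random projection is a standard first step in unsupervised learning. The data are multiplied by a random matrix, the hard optimization is carried out in the smaller space, and the solution is lifted back. Charikar and Waingarten (2025) posed the general question of how small the target dimension can be if the optimal cost of a Euclidean problem is to be preserved. For $k$-means, $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions suffice (Makarychev et al., 2019), and bounds are also known for subspaces and lines (see Appendix A).

We study the question for *sparse dictionary learning*. Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let the code matrix $A\in\mathbb R^{n\times k}$ have rows $a_i$. Define

$$\mathrm{cost}(X,A)=\min_{\|\phi_1\|,\dots,\|\phi_k\|\le1}\ \frac1n\sum_{i=1}^n\Big\|x_i-\sum_{l=1}^ka_{il}\phi_l\Big\|^2,\tag{1}$$

$$\mathrm{OPT}_s(X)=\min\{\mathrm{cost}(X,A):\ \|a_i\|_0\le s,\ \|a_i\|_1\le1\text{ for all }i\}.\tag{2}$$

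The vectors $\phi_l$ are the atoms. Bounded data, atoms and codes with additive error are the usual setting in the learning theory of this problem (Maurer and Pontil, 2010; Vainsencher et al., 2011). Relative error is impossible in dimension at most $k$ (Section 4.3).

A Gaussian matrix with $O(\varepsilon^{-2}s\log k)$ rows preserves all $s$-sparse combinations of $k$ fixed atoms. However, a dictionary learned from projected data depends on the projection, so this fact does not control its cost. The best worst-case dimension we know of for $s\ge2$ is $O(k/\varepsilon^2)$ (Cohen et al., 2015). Polylogarithmic dimensions are known for the local convergence of a particular algorithm under a generative model (Schnass and Teixeira, 2020).

Our contributions are as follows.

1. **Logarithmic Dimension.** For fixed $\varepsilon$, dimension $O(\log k)$ preserves (1) for all bounded codes at once (Theorem 3.1(a)). This order is necessary (Proposition 4.1).
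2. **Superpolynomial Dependence on Accuracy.** For each fixed $s\ge3$, the worst-case error in $\mathrm{OPT}_s$ is at least inverse polylogarithmic in the target dimension $t$, for $t$ up to $\exp(c\log^{1/4}k)$ (Theorem 3.1(b)). This rules out every bound polynomial in $\log k$ and $1/\varepsilon$.
3. **A Threshold in the Sparsity.** For $s\le2$, a polynomial bound does hold (Theorem 5.1).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A *contraction* is a matrix with $\|M\|\le1$, and $|M|$ is the entrywise absolute value. The symbols $c,C,\lesssim,\asymp,O(\cdot)$ involve constants that are absolute in upper bounds and may depend on $s$ in lower bounds. Throughout, $G\in\mathbb R^{t\times d}$ has independent $N(0,1/t)$ entries and $E=G^\top G-I$.

**Standard Tools.** For $x,x'$ in the unit ball and $p\ge1$, Bernstein's inequality gives

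$$\|x^\top Ex'\|_{L_p}\lesssim\sqrt{p/t}+p/t.\tag{3}$$

For $m\ge t$, the singular values of a standard Gaussian $m\times t$ matrix lie within $\sqrt t+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (see Vershynin, 2018). For positive semidefinite $\Sigma,\Sigma'$, the inequality of Powers and Størmer (1970) states that

$$2\operatorname{tr}(\Sigma^{1/2}\Sigma'^{1/2})\ge\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-\|\Sigma-\Sigma'\|_*.\tag{4}$$

Finally, there are $2b-1$ fixed perfect matchings on $2^b$ points such that every permutation is obtained by swapping some pairs of each matching in turn (Beneš, 1964).

**Definition 2.1 (Realizable Matrices).** A *round* is an orthogonal matrix that becomes block diagonal, with blocks of order at most two, after permuting its rows and its columns. A matrix is *$(r,W)$-realizable* if it is a submatrix of a product of at most $r$ rounds of order at most $W$.

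**Definition 2.2 (Network).** A *network* has layers $0,\dots,L$, each with $W$ wires. Wire $u$ carries a vector $w_u$. Consecutive layers are related in one of two ways.

- The pairs of a fixed perfect matching are rotated by a fixed angle of absolute value in $[\pi/4,3\pi/8]$. This gives *rotation equations* $w_{u_3}=\alpha w_{u_1}+\beta w_{u_2}$ with $|\alpha|,|\beta|\ge1/3$.
- Each wire is copied up to an unspecified sign. This gives *sign equations* $w_{u'}=\pm w_u$.

Every wire must occur in a rotation equation.

## 3 Main Result

**Assumption 1.** The rows of $X$ lie in the unit ball.

**Theorem 3.1 (Random Projections for Dictionary Learning).**

*(a) Let $X$ satisfy Assumption 1 and let $\varepsilon,\delta\in(0,1)$. If*

$$t\ge\exp\big(C\varepsilon^{-1/2}\log(2/\varepsilon)\big)\log(2k/\delta),$$

*then with probability at least $1-\delta$, every $A$ whose rows have $\ell_1$ norm at most one satisfies*

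$$|\mathrm{cost}(XG^\top,A)-\mathrm{cost}(X,A)|\le\varepsilon.\tag{5}$$

*(b) Fix $s\ge3$. For all $t\ge C$ and $k\ge\exp(C\log^4t)$, there is a dataset $X$ satisfying Assumption 1 such that, with probability at least $0.9$,*

$$\mathrm{OPT}_s(XG^\top)\le\mathrm{OPT}_s(X)-c(\log t)^{-96}.$$

**Remark 3.1.** At the smallest admissible $k$, the dataset in (b) has $\exp(O(\log^4t))$ points. With high probability, $G$ therefore preserves all its pairwise distances to relative error $O(\log^2t/\sqrt t)$. The change in the optimal cost is far larger.

### 3.1 Proof of Main Result

Step 1 below gives part (a), and Steps 2–4 give part (b). Full proofs are in Appendix B.

1. **Reducing to sketched bilinear forms.** By duality, the cost is a supremum of ridge regression values. Polynomial approximation turns the change in each value into weighted sums of the forms $x_i^\top Ex_j$. The weights may depend on $G$, so we need a uniform bound.

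   **Lemma 3.2.** *Let $X$ satisfy Assumption 1, let $p=\log(2ek/\delta)\le t$, and put $\Delta=C\sqrt{p/t}$. With probability at least $1-\delta$,*
   $$\tfrac1n|\operatorname{tr}(NXEX^\top)|\le\Delta$$
   *for $N=I$ and for every $N$ with $\sum_{i,j}|N_{ij}|\le n$ and $\max_{i,j}|N_{ij}|\le k/n$.*

2. **Realizing a contraction in small depth.** Take two mutually orthogonal families of $m\gg t$ orthonormal vectors. No linear combination of the first family gives a member of the second. After projection, a contraction does carry one family to a multiple of the other. Such a map needs few rounds.

   **Theorem 3.3.** *For $m\ge4$ and every $m\times m$ contraction $M$, the matrix $M/2$ is $(C\log^4m,\ \exp(C\log^4m))$-realizable.*

   **Remark 3.2.** This is a matrix form of the unitary synthesis question of Aaronson and Kuperberg (2007). We recall, but have not been able to verify, that a positive answer using a recursion with one call per level was announced in a 2026 OpenAI preprint. We claim no priority for Theorem 3.3 or for that idea. The proof given here is self-contained.

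3. **Fixing the network and bounding its signals.** The dataset must be chosen before $G$, and its atoms must be bounded. We therefore move all dependence on $M$ into the signs.

   **Lemma 3.4.** *For every power of two $m\ge4$ there is a network with $L\lesssim\log^{12}m$ and $W=16mn_0\le\exp(C\log^4m)$, for an integer $n_0$, with the following property. Let $F,F'\in\mathbb R^{m\times t}$ have rows in the unit ball, with $F'=MF$ for a contraction $M$. Then there are wire values $\|w_u\|\le2$ such that:*
   - *layer $0$ carries $n_0$ copies of each row of $F$ on fixed wires, and zero elsewhere;*
   - *layer $L$ carries $n_0$ copies of each row of $F'/2$ on fixed wires;*
   - *every equation holds with error at most $2/W$.*

4. **Encoding the network as a dataset.** Wires become atoms, equations become data points, and a sign becomes a choice between two supports.

   **Lemma 3.5.** *Fix $s\ge3$. Let $t\ge C$, let $m\in[100t,200t]$ be a power of two, and take the network of Lemma 3.4. Let $1/\eta\ge100$ be an integer and let $k\ge CWL$. There is a dataset of $O(k/\eta^2)$ points in the unit ball such that*
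   $$\mathrm{OPT}_s(X)\ge c_1\eta^3/L^2,\qquad \mathbb P\big(\mathrm{OPT}_s(XG^\top)\le C_1(\eta^4+1/t)\big)\ge0.9.$$

For part (b), choose $\eta\asymp L^{-2}$ with $C_1\eta\le c_1/(4L^2)$. Then $c_1\eta^3/L^2\asymp L^{-8}\gtrsim(\log t)^{-96}$. For large $t$ this quantity exceeds $4C_1/t$, so the projected optimum is at most half of it.

## 4 Applications

### 4.1 Optimal Target Dimension

Let $t^*(s,k,\varepsilon)$ be the least $t$ such that, for every $X$ satisfying Assumption 1, $\mathrm{OPT}_s$ is preserved within $\varepsilon$ with probability at least $2/3$.

**Proposition 4.1.** *For every $s\ge1$ and $\varepsilon\le1/4$ we have $t^*\ge c\log k$. For fixed $s\ge3$, sufficiently small $\varepsilon$ and $k\ge e^{1/\varepsilon}$,*

$$\max\{c\log k,\ \exp(c\varepsilon^{-1/96})\}\le t^*(s,k,\varepsilon)\le\exp\big(C\varepsilon^{-1/2}\log(2/\varepsilon)\big)\log k.$$

*Proof.* Take $n\ge10k$ orthonormal points. The atoms span at most $k$ dimensions, so $\mathrm{OPT}_s(X)\ge0.9$. If $21^t\le k$, use a $0.1$-net of the unit sphere of $\mathbb R^t$ as the projected dictionary. Point $i$ then has error at most $|\|Gx_i\|-1|+0.1$. Since $\mathbb E\|Gx_i\|\ge\sqrt{2/\pi}$, this bound has second moment below $0.55$. For large $n$, the projected optimum is at most $0.6$ with probability $0.9$. This proves the first claim.

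It follows that $t^*\ge c/\varepsilon$ when $k\ge e^{1/\varepsilon}$. If also $t^*<\exp(c\varepsilon^{-1/96})$, then Theorem 3.1(b) applies at $t=t^*$ and gives error above $\varepsilon$, a contradiction. The upper bound is Theorem 3.1(a). ∎

### 4.2 Sketch-and-Solve Dictionary Learning

Suppose we find $\varepsilon$-optimal codes for $XG^\top$ and then refit the atoms on $X$ by the convex program (1). By (5), the result is $3\varepsilon$-optimal for $X$. The same holds under any additional constraint or penalty on the codes, such as nonnegativity or group sparsity. For an $\ell_1$ budget $\lambda\ge1$, apply Theorem 3.1(a) to $X/\lambda$ with accuracy $\varepsilon/\lambda^2$.

Conversely, Theorem 3.1(b) supplies 3-sparse codes whose cost is distorted. Its lower bound therefore applies to the uniform guarantee (5) for every larger class of codes, including the full $\ell_1$ ball.

### 4.3 Relative Error

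**Proposition 4.2.** *If $s\ge2$ and $t\le k$, there is a dataset with $\mathrm{OPT}_s(X)>0$ and $\mathbb P(\mathrm{OPT}_s(XG^\top)=0)\ge0.9$.*

*Proof.* Let $x_i=\rho e_i$ for $i\le k+1$. The optimum is positive because $X$ has rank $k+1$. Almost surely there is a relation $\sum_i\lambda_iGe_i=0$ with all $\lambda_i\ne0$. Scale it so that the partial sums $\phi_l=\sum_{i\le l}\lambda_iGe_i$ lie in the unit ball. Then $\phi_0=\phi_{k+1}=0$ and $Gx_i=(\rho/\lambda_i)(\phi_i-\phi_{i-1})$. These codes are feasible with probability tending to one as $\rho\to0$. ∎

## 5 Two-Sparse Codes

When each code has at most two nonzero entries, an entrywise comparison of inverse matrices replaces the polynomial approximation of Step 1. The proof is in Appendix C.

**Theorem 5.1.** *Let $X$ satisfy Assumption 1, let $\varepsilon,\delta\in(0,1)$, and let $t\ge C\varepsilon^{-4}\log(2k/\delta)$. With probability at least $1-\delta$, (5) holds for all $A$ with $\|a_i\|_0\le2$ and $\|a_i\|_1\le1$.*

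Together with Proposition 4.1 at $k=\lceil e^{1/\varepsilon}\rceil$, this shows that for fixed $s$, the dimension $t^*$ is bounded by a polynomial in $\log k$ and $1/\varepsilon$ exactly when $s\le2$.

## 6 Conclusion

Sparse dictionary learning, like $k$-means, can be projected to a dimension logarithmic in the number of atoms. From sparsity three onward, however, the price of accuracy is exponential in a power of $1/\varepsilon$. We have not determined that power, which our bounds place between $1/96$ and $1/2$. Our superpolynomial lower bound for the optimal value also uses a fixed sparsity and an $\ell_1$ budget equal to the data radius. For other code classes, it is proved only for the uniform guarantee.

## A Related Works

**Random Projections for Clustering.** Cohen et al. (2015) preserve every rank-$k$ projection cost in dimension $O(k/\varepsilon^2)$, and Makarychev et al. (2019) obtain logarithmic dependence on $k$ for center-based clustering. Kerber and Raghvendra (2015) and Charikar and Waingarten (2025) treat flats, subspaces and lines. In these clustering problems each cluster can be refitted separately. A dictionary also defines a union of subspaces, but they share atoms, and refitting them separately could take $s\binom ks$ atoms.

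**Compressed Dictionary Learning.** Gleichman and Eldar (2011) study identifiability from compressed measurements. Pourkamali-Anaraki et al. (2015) learn dictionaries from sparse projections and analyze the $k$-means case. Schnass and Teixeira (2020) use random embeddings inside an iterative thresholding method. Dexter et al. (2023) give worst-case sketching algorithms with sketch sizes polynomial in $k$.

**Linear Networks.** Lombardi et al. (2024) prove a one-query lower bound for unitary synthesis. The encoding of a layered orthogonal computation as a sparse linear system, which Step 4 uses, appears in Harrow et al. (2009). Step 4 must in addition force an arbitrary dictionary to follow that system.

## B Detailed Proof of Main Result (Theorem 3.1)

### B.1 The Upper Bound

**Proof of Lemma 3.2.** By (3) and Markov's inequality, with probability at least $1-2e^{-p}$ both

$$\Big(\frac1n\sum_i|x_i^\top Ex_i|^p\Big)^{1/p}\quad\text{and}\quad\Big(\frac1{n^2}\sum_{i,j}|x_i^\top Ex_j|^p\Big)^{1/p}$$

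are at most $\Delta/e$. The first handles $N=I$. For the other matrices, the weights $|N_{ij}|/n$ sum to at most one and are at most $k/n^2$. Hölder's inequality gives the bound $k^{1/p}\Delta/e\le\Delta$. ∎

**Proof of Theorem 3.1(a).** We prove an error bound of $O(\varepsilon)$, which suffices after rescaling $\varepsilon$. Fix $A$. For a data matrix $Y$ and a nonnegative diagonal matrix $\Lambda$, put

$$\Psi_\Lambda(Y)=\min_\Phi\ \tfrac1n\|Y-A\Phi\|_F^2+\operatorname{tr}(\Phi^\top\Lambda\Phi).$$

Problem (1) is convex and strictly feasible, so $\mathrm{cost}(Y,A)=\sup_\Lambda\{\Psi_\Lambda(Y)-\operatorname{tr}\Lambda\}$.

Let $\Pi$ be diagonal with $\Pi_{ll}=\frac1k+\frac1n\sum_i|a_{il}|$, so that $\operatorname{tr}\Pi\le2$. Since $\Psi_\Lambda$ increases with $\Lambda$, restricting to $\Lambda\succeq\varepsilon\Pi$ lowers the supremum by at most $2\varepsilon$. Hence

$$|\mathrm{cost}(XG^\top,A)-\mathrm{cost}(X,A)|\le2\varepsilon+\sup_{\Lambda\succeq\varepsilon\Pi}|\Psi_\Lambda(XG^\top)-\Psi_\Lambda(X)|.\tag{6}$$

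For such $\Lambda$, the ridge regression formula gives

$$\Psi_\Lambda(Y)=\tfrac1n\operatorname{tr}(Y^\top f(K)Y),\qquad f(x)=\frac{\varepsilon}{\varepsilon+x},\qquad K=\frac\varepsilon nA\Lambda^{-1}A^\top.$$

Entrywise, $|K|\le\bar K:=\frac1n|A|\Pi^{-1}|A|^\top$. The matrix $\bar K$ has row sums at most one and entries at most $k/n$, and so do all its positive powers. Thus $K$ has spectrum in $[0,1]$, and Lemma 3.2 applies to $K^h$ for every $h\ge0$.

Let $T_R$ be the Chebyshev polynomial of degree $R=\lceil\varepsilon^{-1/2}\log(2/\varepsilon)\rceil$, and set

$$q(x)=f(x)\Big(1-\frac{T_R(1-2x)}{T_R(1+2\varepsilon)}\Big).$$

The bracket vanishes at $-\varepsilon$, so $q$ is a polynomial of degree $R-1$. Since $T_R(1+2\varepsilon)\ge\frac12e^{R\sqrt\varepsilon}$, we have $|q-f|\le\varepsilon$ on $[0,1]$.

In particular $|q|\le2$ there, so its coefficients in the basis $T_j(1-2x)$ have absolute value at most $4$. The absolute monomial coefficients of $T_j(1-2x)$ sum to $T_j(3)\le6^j$. Those of $q$ therefore sum to at most $6^R$. Using $\|X\|_F^2\le n$ and $\|XG^\top\|_F^2\le(1+\Delta)n$, we obtain

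$$|\Psi_\Lambda(XG^\top)-\Psi_\Lambda(X)|\le6^R\Delta+\varepsilon(2+\Delta).$$

The assumed bound on $t$ makes $\Delta\le\varepsilon6^{-R}$, and (6) finishes the proof. ∎

### B.2 Proof of Theorem 3.3

We use the following elementary facts.

- Transposition preserves realizability. Under direct sums, widths add and the number of rounds is the maximum. Under products, both parameters add: unused outputs of the first factor idle, and the second factor receives fresh wires for its unused inputs.
- A column in the unit ball of $\mathbb R^q$ is $(O(\log2q),O(q))$-realizable. Complete it to a unit vector and use a binary tree of rotations.
- The normalized Sylvester–Hadamard matrix of order $2^b$ is $(b,2^b)$-realizable.
- A contraction of order $q$ is $(O(q^2),2q)$-realizable, by orthogonal dilation and Givens elimination.

The main step removes a fraction $\rho$ of the coordinates at a loss of only $O(\rho^{3/2})$.

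**Lemma B.1.** *Let $1\le r<m$ and $\rho=r/m$, with $6\rho^{3/2}<1$. Every contraction $M$ of order $m$ satisfies*

$$(1-6\rho^{3/2})M=\mathcal L^\top\Big(\bigoplus_\omega M_\omega\Big)\mathcal R,$$

*where the sum consists of $m^{O(1)}$ contractions of order $m-r$, and $\mathcal L,\mathcal R$ are $(O(\log m),m^{O(1)})$-realizable.*

*Proof.* Take a Sylvester–Hadamard matrix of order $h\in(r,2r]$. Let $(1,z_1,\dots,z_r)$ be the first $r+1$ entries of a uniformly random row. The signs $z_a$ have mean zero and are uncorrelated. Put $Z=\operatorname{diag}(z)$.

A *merging family* is specified by an ordered $r$-tuple of distinct coordinates and vectors $c_1,\dots,c_r$ in the unit ball of $\mathbb R^{m-r}$. Writing $x_1$ for the selected coordinates of $x$ and $x_0$ for the others, it is

$$R_zx=x_0+\sum_{a=1}^rz_ac_a(x_1)_a.$$

Up to a permutation of columns, the stack of the $h$ matrices $R_z/\sqrt h$ equals $(H\otimes I)(I\oplus c_1\oplus\dots\oplus c_r)$. Here $H$ consists of the first $r+1$ normalized Hadamard columns. The stack is therefore $(O(\log m),m^{O(1)})$-realizable.

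Let $\mathcal K$ be the compact set of matrices $\mathbb E_zL_z^\top M_zR_z$, where $L_z,R_z$ are merging families and each $M_z$ is a contraction. We claim that

$$\max_{T\in\mathcal K}\langle T,Y\rangle\ge1-6\rho^{3/2}\quad\text{whenever }\|Y\|_*=1.\tag{7}$$

Given (7), the separation theorem puts $(1-6\rho^{3/2})M$ in the convex hull of $\mathcal K$. By Carathéodory's theorem it is a combination of $m^2+1$ elements, with weights $\lambda_j$. Distributing the input among their stacks by $(\sqrt{\lambda_j})_j\otimes I$, and doing the same on the output side, proves the lemma.

To prove (7), use the singular value decomposition to write $Y=F'F^\top$, where $F'=UF$, the matrix $U$ is orthogonal, and $\|F\|_F=1$. Select uniformly random ordered $r$-tuples of distinct rows and of distinct columns of $U$, independently. Let the index $1$ denote selected coordinates and $0$ the others. This splits $U$ into four blocks, and $F,F'$ into two blocks each. Choose the merging families

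$$R_zF=F_0+U_{10}^\top ZF_1,\qquad L_zF'=F_0'+U_{01}ZF_1'.$$

Let $\Sigma=(R_zF)^\top(R_zF)$ and $\Sigma'=(L_zF')^\top(L_zF')$. Both are close to

$$\Sigma_0=F^\top F+F_1'^\top ZF_1+F_1^\top ZF_1',\qquad \mathbb E\operatorname{tr}\Sigma_0=1.$$

Indeed, the identities $U_{10}F_0=F_1'-U_{11}F_1$ and $U_{10}U_{10}^\top=I-U_{11}U_{11}^\top$ give

$$\Sigma_0-\Sigma=(U_{11}F_1)^\top ZF_1+F_1^\top Z(U_{11}F_1)+F_1^\top ZU_{11}U_{11}^\top ZF_1.$$

Condition on the selected columns. Averaging over the selected rows gives $\mathbb E\|U_{11}F_1\|_F^2=\rho\|F_1\|_F^2$. Each row of $U_{11}$ has expected squared norm $\rho$ and the signs are uncorrelated, so also $\mathbb E\|U_{11}^\top ZF_1\|_F^2=\rho\|F_1\|_F^2$. Since $\mathbb E\|F_1\|_F^2=\rho$,

$$\mathbb E\|\Sigma-\Sigma_0\|_*\le2\rho^{3/2}+\rho^2\le3\rho^{3/2}.$$

Exchanging $F$ with $F'$ and $U$ with $U^\top$ leaves $\Sigma_0$ unchanged and gives the same bound for $\Sigma'$.

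Optimizing $M_z$ and applying (4),

$$\max_{\|M_z\|\le1}\langle L_z^\top M_zR_z,Y\rangle=\|\Sigma'^{1/2}\Sigma^{1/2}\|_*\ge\operatorname{tr}\Sigma_0-\|\Sigma-\Sigma_0\|_*-\|\Sigma'-\Sigma_0\|_*.$$

The right side has expectation at least $1-6\rho^{3/2}$. Some choice of the two tuples therefore proves (7). ∎

Now put $\rho_0=(24\log m)^{-2}$. While the current order $m'$ is at least $1/\rho_0$, apply Lemma B.1 with $r=\lfloor\rho_0m'\rfloor$ to all blocks in parallel. There are at most $2\log m/\rho_0=O(\log^3m)$ levels. Each adds $O(\log m)$ rounds and multiplies the width by $m^{O(1)}$. The final blocks take $O(\rho_0^{-2})$ rounds.

The product of the scale factors is a number $\kappa\ge1-12\sqrt{\rho_0}\log m=1/2$ that does not depend on $M$. Applying the construction to the contraction $M/(2\kappa)$ realizes $M/2$. ∎

### B.3 Proof of Lemma 3.4

**Bounding the signals.** Pad the realization of $M/2$ to a fixed width $W_0=mn_0$, with $n_0$ a power of two. Feed it the rows of $\sqrt{n_0}F$, and zeros on the other wires. The squared norms of its signals always sum to at most $W_0$.

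We simulate it on $W=16W_0$ wires. A signal $y$ is stored as $\nu$ copies of $y/\sqrt\nu$, where $\nu\ge\max(1,\|y\|^2)$ is a power of two. Unused wires hold zero. The orthogonal map $(v,0)\mapsto(v,v)/\sqrt2$ doubles $\nu$, and its inverse halves $\nu$.

Initially each of the $m$ input signals has $n_0$ copies and every other signal has one. To apply a block to two signals with multiplicities $\nu,\nu'$:

1. Raise both multiplicities to $2\max(\nu,\nu')$.
2. Apply the block to each pair of copies.
3. Lower each multiplicity to its least permitted value.

The least value is at most $1+2\|y\|^2$. Thus at most $3W_0$ wires are used between simulated rounds, and at most $12W_0$ during them. Every stored vector has norm at most one.

At the end, raise each output multiplicity to $n_0$ and permute those copies into fixed positions. The simulation takes $O(\log^4m\cdot\log W)$ rounds. Pad it with identities to a fixed number of rounds.

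**Fixing the network.** Let $Q_\alpha$ be the planar rotation by $\alpha$. A *stage* applies $Q_\alpha\operatorname{diag}(1,\pm1)Q_{-\alpha}$ to each pair of a fixed matching, with a fixed $\alpha\in[\pi/4,3\pi/8]$. It occupies three layers. On each pair it acts as either the identity or the reflection in the line of angle $\alpha$.

For $\alpha=\pi/4$ the reflection is a swap. By Beneš's theorem, $O(\log W)$ fixed stages therefore implement any permutation.

The reflections of angles $\pi/4$ and $\pi/4+\psi/2$ compose to the rotation by $\psi$. Provide this optional rotation seven times with $\psi=\pi/4$, and once for each $\psi=2^{-b}\pi/4$ with $1\le b\le\log_2W$. Together with an optional swap, these stages approximate every orthogonal block of order two within $1/W$.

Each round is thus approximated by the same sequence of $O(\log W)$ stages. Propagate its true input through those stages, and assign its true output to their last layer. All values have norm at most $2$, and all equations have error at most $2/W$. Finally, $L\lesssim\log^4m\cdot\log^2W\lesssim\log^{12}m$. ∎

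### B.4 Proof of Lemma 3.5

#### B.4.1 The Dataset

For each equation of the network, add $s-3$ new *ground wires* $u_4,\dots,u_s$. Assign every wire $u$ a three-dimensional space $T_u$. Choose these spaces mutually orthogonal, and orthogonal to an orthonormal family $p_1,\dots,p_m,p_1',\dots,p_m'$.

In $T_u$ choose four unit *tags* $\tau_{u,1},\dots,\tau_{u,4}$ forming a regular tetrahedron. They sum to zero and have pairwise inner products $-1/3$. A *gate* is one of the following groups of data points.

- **Rotation gate.** For $w_{u_3}=\alpha w_{u_1}+\beta w_{u_2}$, normalize $(\alpha,\beta,-1,1,\dots,1)$ in $\ell_1$ to obtain $(c_1,\dots,c_s)$. Include $x_{\mathbf a}=\sum_rc_r\tau_{u_r,a_r}$ for every $\mathbf a\in\{1,2,3,4\}^s$.
- **Sign gate.** For $w_{u'}=\pm w_u$, include
$$\frac1{s-1}\Big(\frac{\tau_{u,1}+\tau_{u,2}}2-\tau_{u',1}+\sum_{r=4}^s\tau_{u_r,1}\Big).$$
This point has two $s$-sparse representations, because $\tau_{u,1}+\tau_{u,2}=-\tau_{u,3}-\tau_{u,4}$.
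- **Terminal gate.** For a wire $u$ with a prescribed value $p$, include the four points $(\tau_{u,a}+\eta p)/\sqrt{1+\eta^2\|p\|^2}$.

Prescribe $p_i/2$ on the input wires for row $i$, and $p_i'/8$ on the output wires for row $i$. Prescribe zero on the ground wires and on the remaining wires of layer $0$.

This uses $k_0\asymp WL$ tags. Take $\lfloor k/k_0\rfloor$ copies, with new tag spaces and the same $p_i,p_i'$. Add further orthonormal tags, orthogonal to everything else, until there are exactly $k$. The total width $\bar W$ of the copies satisfies $k\asymp\bar WL$.

The dataset contains each tag once and each gate point $\eta^{-2}$ times. For a dictionary and codes, let $\mathcal G$ and $\mathcal T$ be the sums of squared errors over gate points and over tags, without these repetitions. Then

$$\text{the objective value is}\ \asymp(\mathcal G+\eta^2\mathcal T)/k.\tag{8}$$

Each gate has $O(1)$ wires and points, and each wire belongs to $O(1)$ gates.

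#### B.4.2 The Projected Cost

Let $F$ have rows $Gp_i/2$ and let $F'$ have rows $Gp_i'/4$. For large $t$, with probability at least $0.95$, all these rows lie in the unit ball and

$$\sigma_{\min}(F)\ge0.4\sqrt{m/t},\qquad\|F'\|\le0.3\sqrt{m/t}.$$

Condition on such $F,F'$. Then $M=F'F^+$ is a contraction with $MF=F'$. Take the values $w_u$ from Lemma 3.4, and use zero for ground wires and additional tags. Consider the atoms

$$\hat\phi_{u,a}=G\tau_{u,a}+\eta w_u.$$

Use the defining tag coefficients as codes, choosing the appropriate representation at each sign gate. These codes are feasible. They give error $O(\eta/W)$ on gate points and at most $2\eta$ on tags.

Projecting an atom onto the unit ball moves it by at most

$$\big|\|\hat\phi_{u,a}\|^2-1\big|\le\big|\|G\tau_{u,a}\|^2-1\big|+2\eta|\langle G\tau_{u,a},w_u\rangle|+4\eta^2.$$

Since $G\tau_{u,a}$ is independent of $F,F'$, this has conditional second moment $O(1/t+\eta^4)$. By (8) and $W\ge t$, the conditional expected objective is $O(\eta^4+1/t)$. Markov's inequality gives the second claim of Lemma 3.5.

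#### B.4.3 The Original Cost

Fix any feasible dictionary and codes for $X$. Let $\theta\le1/100$ be a sufficiently small constant depending on $s$. Constants that multiply $\theta$ below are independent of $\theta$.

**Matching atoms to tags.** Suppose no atom is within $\theta$ of $\tau$ or $-\tau$ for a tag $\tau$. Then $|\langle\tau,\phi_l\rangle|\le1-\theta^2/2$ for every $l$, so $\tau$ has error at least $\theta^2/2$. There are $O(\mathcal T)$ such tags.

Assign every other tag an atom within $\theta$, changing the atom's sign if necessary. Different tags receive different atoms. As there are $k$ of each, only $O(\mathcal T)$ atoms are unassigned.

Call $u$ *clean* if its four tags have assigned atoms $\phi_{u,a}$, and every other atom has projection of norm at most $\theta$ on $T_u$. An unassigned atom exceeds this bound on at most $\theta^{-2}$ wires. Call $u$ *good* if all wires of all gates containing $u$ are clean. All but $O(\mathcal T)$ wires are good.

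Let $P$ project onto $\operatorname{span}(p_1',\dots,p_m')$. Put $v_u=P\phi_{u,1}$ for good wires and $v_u=0$ otherwise. The *violation* of a gate is, according to its type,

$$\|v_{u_3}-\alpha v_{u_1}-\beta v_{u_2}\|,\qquad\min_\pm\|v_{u'}\mp v_u\|,\qquad\text{or}\qquad\|v_u-Px\|,$$

where $x$ is any point of the terminal gate. Let $e_u$ be the largest error of a point in a gate containing $u$.

**Lemma B.2.** *Every good wire satisfies, for all $a$,*

$$\|\phi_{u,a}-\tau_{u,a}\|^2\lesssim e_u,\qquad\|P\phi_{u,a}-v_u\|\lesssim e_u.\tag{9}$$

*If all wires of a gate are good, its violation is $O(\max e_u)$, with the maximum taken over those wires.*

*Proof.* Consider a gate whose wires are clean, and let $e$ be its largest error. We may assume $e\le\theta$, since otherwise the conclusions drawn from this gate are trivial.

*Terminal gates.* Let $x$ be the point with tag $\tau_{u,a}$, and let $b$ be the coefficient of $\phi_{u,a}$ in its code. Every other atom satisfies $|\langle x,\phi\rangle|\le1/3+\theta+\eta\le1/2$. Taking the inner product with the unit vector $x$ gives $1-e\le(1+\max(b,0))/2$. Hence $b\ge1-2e$ and $\|\phi_{u,a}-x\|\le5e$. This bounds the violation. For good ground wires it also gives (9) and $\|v_u\|\le5e$.

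*Rotation gates.* Abbreviate $u_r$ by $r$. Projecting onto each $T_r$ shows that the code of $x_{\mathbf a}$ uses an assigned atom from each of the $s$ wires. It therefore uses exactly one from each, and no other atom. Distinct tags are not parallel, so those atoms are $\phi_{r,a_r}$. Thus

$$x_{\mathbf a}=\sum_rb_r(\mathbf a)\phi_{r,a_r}+O(e),\qquad b_r(\mathbf a)=c_r+O(\theta).$$

Let $\omega$ be the maximum of $|b_r(\mathbf a)-b_r(\mathbf a')|$ over all $r,\mathbf a,\mathbf a'$ with $a_r=a_r'$. Take a mixed second difference in two coordinates $r,r'$ of $\mathbf a$. The left side vanishes. The right side combines two atoms from each of wires $r,r'$ and one from every other wire, with coefficients at most $2\omega$ in absolute value.

Replacing these atoms by their tags changes the combination by $O(\theta\omega)$. Those tags are linearly independent, with least singular value bounded below. Each coefficient is therefore $O(e+\theta\omega)$. The coefficients on wire $r$ are, up to sign, the changes in $b_r$ caused by changing coordinate $r'$. Changing coordinates one at a time gives $\omega\lesssim e+\theta\omega$, and hence $\omega\lesssim e$.

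We may thus replace $b_r(\mathbf a)$ by one of its values $b_r(a_r)$, chosen according to $a_r$ alone, at cost $O(e)$. Set $y_{r,a}=b_r(a)\phi_{r,a}/c_r$ and $\zeta_r=y_{r,1}-\tau_{r,1}$. Then $\|\zeta_r\|=O(\theta)$. Comparing tuples that differ in one coordinate gives

$$y_{r,a}=\tau_{r,a}+\zeta_r+O(e),\qquad\sum_rc_r\zeta_r=O(e).\tag{10}$$

The bounds on atoms and codes give

$$\sum_r|c_r|\,\|y_{r,a_r}\|\le\sum_r|b_r(a_r)|\le1+O(e).\tag{11}$$

For a unit vector $\tau$ and $\|\zeta\|<1$,

$$\|\tau+\zeta\|\ge1+\langle\tau,\zeta\rangle+\tfrac14\big(\|\zeta\|^2-\langle\tau,\zeta\rangle^2\big).$$

Averaged over a tetrahedron, the right side is at least $1+\|\zeta\|^2/6$. Averaging (11) over $\mathbf a$ and using (10) therefore gives $\|\zeta_r\|^2\lesssim e$.

Now $b_r(a)/c_r\ge\|y_{r,a}\|\ge1-O(\sqrt e)$ for all $r,a$. With (11), this implies $b_r(a)/c_r=1+O(\sqrt e)$. Consequently,

$$\phi_{r,a}=\tau_{r,a}+O(\sqrt e),\qquad P\phi_{r,a}=P\zeta_r+O(e).$$

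Every network wire belongs to a rotation gate, so (9) is proved. Applying $P$ to the second identity in (10), and using the bound for ground wires, bounds the violation.

*Sign gates.* Suppose all wires of the gate are good, and let $\bar e=\max e_u$ over them. The code needs an atom of $u'$ and one of each ground wire. It needs two atoms of $u$, because $\tau_{u,1}+\tau_{u,2}$ is not parallel to a tag. This uses all $s$ positions.

The single atoms must have index $1$. The pair must be $\{1,2\}$ or $\{3,4\}$, since no other pair of tags has $\tau_{u,1}+\tau_{u,2}$ in its span. By (9) and linear independence, the coefficients are within $O(\sqrt{\bar e})$ of the corresponding exact representation. Each atom used has $\|P\phi\|\lesssim\sqrt{\bar e}$. Applying $P$ and (9) gives $v_{u'}=\pm v_u+O(\bar e)$. ∎

**Summing the violations.** Let $\mathcal V$ be the sum of squared violations. Since $\sum_ue_u^2\lesssim\mathcal G$, gates with only good wires contribute $O(\mathcal G)$.

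There are $O(\mathcal T)$ other gates. By (9), each has squared violation $O(\eta^2+\sum_ue_u)$, with the sum taken over its wires. Cauchy–Schwarz yields

$$\mathcal V\lesssim\mathcal G+\eta^2\mathcal T+\sqrt{\mathcal G\mathcal T}\lesssim(\mathcal G+\eta^2\mathcal T)/\eta.\tag{12}$$

On the other hand, every terminal of layer $0$ has $Px=0$, while $\bar W/16$ terminals of layer $L$ have $\|Px\|\ge\eta/9$. For every choice of signs, the map between consecutive layers is orthogonal. The triangle inequality across the layers, followed by Cauchy–Schwarz, gives

$$\frac\eta9\sqrt{\bar W/16}\le\sqrt{(L+2)\mathcal V}.$$

Combining this with (12), (8) and $k\asymp\bar WL$ shows that the objective is at least $c_1\eta^3/L^2$. This proves Lemma 3.5. ∎

## C Proof of Theorem 5.1

We use the notation of Appendix B.1 and a comparison of inverses due to Ostrowski (1937). Let $S=A^\top A/n$ and $\Lambda\succeq\varepsilon\Pi$. Then

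$$\Psi_\Lambda(Y)=\tfrac1n\operatorname{tr}(Y^\top(I-N)Y),\qquad N=\tfrac1nA(\Lambda+S)^{-1}A^\top.$$

In each code with two nonzero entries, change a sign if necessary to make their signs opposite. Call the resulting matrix $\bar A$, and let $\bar S=\bar A^\top\bar A/n$. With $\Gamma$ denoting their common diagonal,

$$\Lambda+S=\Gamma-J,\qquad\Lambda+\bar S=\Gamma-\bar J,\qquad|J|\le\bar J\ \text{ entrywise}.$$

The matrix $\Gamma-\bar J$ is positive definite. By Perron–Frobenius, the nonnegative matrix $\Gamma^{-1/2}\bar J\Gamma^{-1/2}$ has spectral radius below one. Comparing Neumann series gives $|(\Lambda+S)^{-1}|\le(\Lambda+\bar S)^{-1}$ entrywise. Hence, also entrywise,

$$|N|\le\bar N:=\tfrac1n|A|(\Lambda+\bar S)^{-1}|A|^\top.$$

In the semidefinite order, $0\preceq\varepsilon\bar N\preceq\bar K$. Testing against the all-ones vector shows that the entries of $\varepsilon\bar N$ sum to at most $n$. Its diagonal entries, and hence all its entries, are at most $k/n$.

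Lemma 3.2 therefore applies to $\varepsilon N$, and the right side of (6) is at most $2\varepsilon+\Delta+\Delta/\varepsilon$. This is $O(\varepsilon)$ for the stated $t$. Rescaling $\varepsilon$ completes the proof. ∎
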